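# Termwise Lebesgue-type Inequalities for Orthogonal Matching Pursuit for μ-coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the energy that Orthogonal Matching Pursuit (OMP) gains at step $m$ with the decrement $\sigma_{m-1}^2-\sigma_m^2$ of the squared error of best approximation. For a μ-coherent dictionary in a real Hilbert space with $2m\mu<1$, the two quantities agree within the factor $(1-2m\mu)^{-2}$. We find the best constants in both directions for all $m$ and $\mu$. For $(2m-1)\mu<1$ we show that a sufficient drop between two consecutive gains certifies that OMP has found exactly the best $m$-term approximant. The threshold is sharp for $m\ge2$, $\mu>0$. We also find the largest possible ratio of a later decrement of $\sigma_m^2$ to an earlier one.

***Keywords:*** *orthogonal matching pursuit, best m-term approximation, Lebesgue-type inequalities, coherence, exact constants*

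## 1. Introduction

This paper concerns the individual steps of greedy approximation with respect to incoherent dictionaries. Lebesgue-type inequalities compare the error of OMP with the error of best approximation. We ask whether the *differences* of the two error sequences can be compared, term by term.

We begin with the definitions. A dictionary $\mathcal D$ in a real Hilbert space $H$ is a set of unit vectors, called atoms, with dense span. For $0\le\mu<1$ we call it μ-coherent if $|\langle\phi,\psi\rangle|\le\mu$ for all distinct $\phi,\psi\in\mathcal D$. The orthogonal projection onto the span of a finite set $Q$ is denoted by $P_Q$, and $P_Q^\perp:=I-P_Q$.

ORTHOGONAL MATCHING PURSUIT. Start from $f_0:=f$. At step $m\ge1$ choose $g_m\in\mathcal D$ maximizing $|\langle f_{m-1},g\rangle|$, and put
$$d_m:=|\langle f_{m-1},g_m\rangle|,\qquad f_m:=P^\perp_{\{g_1,\dots,g_m\}}f .$$
We assume that the maxima exist in the steps under discussion. Ties may be broken arbitrarily, and each resulting sequence is called a realization.

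The error of best $m$-term approximation is
$$\sigma_m(f):=\inf_{c_i\in\mathbb R,\ \phi_i\in\mathcal D}\Big\|f-\sum_{i=1}^mc_i\phi_i\Big\|,\qquad \sigma_0(f):=\|f\|.$$
A Lebesgue-type inequality has the form
$$\|f_{A(m)}\|\le B(m)\,\sigma_m(f),\qquad m\le C(\mu).\tag{1}$$
Gilbert, Muthukrishnan and Strauss [1] and Tropp [2] proved (1) with $A(m)=m$ and $B(m)$ of order $\sqrt m$. Donoho, Elad and Temlyakov [3] and Temlyakov and Zheltov [4] made $B(m)$ bounded by allowing more steps. Livshitz [5] reached $A(m)=2m$, and Ye and Wei [6] lowered his constant.

**Theorem 1** ([6]). *If $\mathcal D$ is μ-coherent and $m\mu\le1/20$, then $\|f_{2m}\|\le2.47\,\sigma_m(f)$ for all $f\in H$.*

Later work treats super greedy algorithms [7] and restricted isometries [8, 9]; see [10] for a recent account. Savu and Temlyakov considered the norm $\|h\|_{\mathcal D}:=\sup_{g\in\mathcal D}|\langle h,g\rangle|$ and the corresponding best error $\sigma_m(f)_{\mathcal D}$.

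**Theorem 2** ([11]). *If $\mathcal D$ is μ-coherent and $m\mu\le1/3$, then $\|f_m\|_{\mathcal D}\le13.5\,\sigma_m(f)_{\mathcal D}$ for all $f\in H$.*

In the proof of Theorem 1 the numbers $d_n$ behave like rearranged Fourier coefficients. They almost decrease [6, Lemma 4], and they control the residual coefficients on a near-best support [6, (39)]. This suggests comparing
$$\gamma_m:=\|f_{m-1}\|^2-\|f_m\|^2\qquad\text{and}\qquad\Delta_m:=\sigma_{m-1}(f)^2-\sigma_m(f)^2 .$$
We always have $\gamma_1=\Delta_1$, and for an orthonormal basis $\gamma_m=\Delta_m$ for all $m$. For $\mu>0$, however, the best supports of sizes $m-1$ and $m$ may be disjoint. Inequalities (1) cannot be subtracted from one another, and they say nothing when $\|f\|\le B(m)\sigma_m(f)$.

Our purpose is to settle this comparison exactly. Put
$$\lambda_k:=1-(k-1)\mu,\qquad k\ge0 .$$
For $1\le m\le n$ with $(n+m-2)\mu<1$, put
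$$K_{m,n}:=\begin{cases}(\lambda_{n-m}/\lambda_{n+m-2})^2,&(n+m-1)\mu\le1,\\[2pt] m\lambda_n/\lambda_{n+m-1},&(n+m-1)\mu>1.\end{cases}$$
In the next three theorems $\mathcal D$ is any μ-coherent dictionary, $f$ is any element of $H$, and the realization is arbitrary. Sharpness refers to the worst case over these three choices.

**Theorem 3.** *Let $m\ge2$. Then*
$$\Delta_m\ge\Big(\frac{\lambda_{2m-2}}{\lambda_2}\Big)^2\gamma_m\qquad\text{if }(2m-3)\mu<1,\tag{2}$$
$$\Delta_m\le\frac{\lambda_{m-1}}{\lambda_0\lambda_m}K_{m,m}\,\gamma_m\qquad\text{if }(2m-2)\mu<1.\tag{3}$$
*Each constant is attained for every $m$ and $\mu$ in its range. Outside these ranges, no positive constant is possible in (2) and no finite constant is possible in (3).*

In particular,
$$(1-2m\mu)^2\gamma_m\le\Delta_m\le(1-2m\mu)^{-2}\gamma_m\qquad\text{if }2m\mu<1.\tag{4}$$
In the range $m\mu\le1/20$ of Theorem 1 this gives $0.81\gamma_m\le\Delta_m\le1.24\gamma_m$.

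The second result gives (1) with $A(m)=m$ and $B(m)=1$, under a condition that involves only three consecutive residual norms.

**Theorem 4.** *Let $(2m-1)\mu<1$ and suppose that*
$$\gamma_{m+1}<\frac{\lambda_{m-1}\lambda_{2m}^2}{\lambda_0\lambda_m}\,\gamma_m .\tag{5}$$
*Then $\|f_m\|=\sigma_m(f)$, and $f-f_m$ is the unique best $m$-term approximant. If $m\ge2$ and $\mu>0$, no larger constant in (5) guarantees $\|f_m\|=\sigma_m(f)$.*

The constant in (5) is at least $\lambda_{2m}^2$. So for $m\mu\le1/20$ it suffices to observe $\gamma_{m+1}<0.81\gamma_m$.

The third result is an analogue of [6, Lemma 4] for best approximation. It measures how far the sequence $\sigma_m(f)^2$ can be from convex.

**Theorem 5.** *Let $1\le m<n$ and $(n+m-2)\mu<1$. Then*
$$\Delta_n\le\frac{\lambda_{m-1}\lambda_m}{\lambda_{n-1}\lambda_n}K_{m,n}\,\Delta_m .\tag{6}$$
*The constant is attained for all such $m,n,\mu$. If $(n+m-2)\mu\ge1$, no finite constant is possible.*

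To our knowledge these extremal problems have not been posed before, but known methods give some non-sharp bounds. The standard one-step estimate for OMP (see [8, 9]) yields $\Delta_m\le m\gamma_m/\lambda_{2m-1}$. The factor $m$ can be replaced by a non-sharp factor depending only on $\lambda_{2m-1}$, by comparing the gain from adding an atom with the loss from deleting one. That idea comes from the analysis of forward-backward algorithms [12], and we use it in Lemma 5. In the other direction, Theorem 2 yields $\Delta_m\ge(d_m/13.5)^2$ for $(m-1)\mu\le1/3$. The constants in Theorem 3 are exact and tend to 1 as $m\mu\to0$.

A posteriori tests of optimality, based on the correlations of the residual, were introduced in [13]. Approximate submodularity of $Q\mapsto\|P_Qf\|^2$ was studied in [14]. It concerns enlargements of a fixed set, whereas Theorem 5 compares optimal sets that need not be nested. The proofs below are self-contained.

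## 2. Preliminary lemmas

Whenever the denominators are positive, put
$$\Lambda_k:=\lambda_{k-1}\lambda_k,\qquad a_k:=\frac{k}{\lambda_k},\qquad w_k:=1-\mu^2a_k,\qquad q_k:=\frac{(1-\mu a_k)^2}{w_k}.$$
From $\lambda_k=\lambda_0-k\mu$ we get
$$a_k-a_{k-1}=\frac{\lambda_0}{\Lambda_k},\qquad 1-\mu a_k=\frac{\lambda_{2k}}{\lambda_k},\qquad w_k=\frac{\lambda_0\lambda_{k+1}}{\lambda_k},\qquad q_k=\frac{\lambda_{2k}^2}{\lambda_0\Lambda_{k+1}}.\tag{7}$$
We write $Q+g$ and $Q-g$ for $Q\cup\{g\}$ and $Q\setminus\{g\}$. If $P_Q^\perp g\ne0$, then
$$\|P_{Q+g}h\|^2-\|P_Qh\|^2=\frac{\langle P_Q^\perp h,g\rangle^2}{\|P_Q^\perp g\|^2}.\tag{8}$$

**Lemma 1.** *Let $Q\subset\mathcal D$ have $k\ge1$ elements, let $\lambda_k>0$, and let $|\langle h,\phi\rangle|\le\beta$ for all $\phi\in Q$. Then for every $g\in Q$,*
$$\|P_Qh\|^2\le a_k\beta^2,\qquad \|P_Qh\|^2-\|P_{Q-g}h\|^2\le(a_k-a_{k-1})\beta^2 .$$

*Proof.* Write $P_Qh=\sum c_\phi\phi$. Pairing with an atom for which $|c_\phi|$ is largest gives $\lambda_k\max|c_\phi|\le\beta$. The first bound follows from $\|P_Qh\|^2=\sum c_\phi\langle h,\phi\rangle$.

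Let $r:=P_{Q-g}^\perp h$. The difference in the second bound equals $\langle P_Qh,r\rangle=c_g\langle g,r\rangle$. The coefficient estimate for $Q-g$ gives
$$|\langle g,r\rangle|\le\beta+\frac{(k-1)\mu\beta}{\lambda_{k-1}}=\frac{\lambda_0\beta}{\lambda_{k-1}}.$$
It remains to use $|c_g|\le\beta/\lambda_k$ and (7). □

The next lemma refines the bound of Herzet, Soussen, Idier and Gribonval [15, Lemma 1] for the coherence of a projected dictionary.

**Lemma 2.** *Let $Q\subset\mathcal D$ have $j$ elements, and let $\lambda_{j+1}>0$. Then $\|P_Q^\perp g\|^2\ge w_j>0$ for every atom $g\notin Q$. Put*
$$\hat g:=\frac{P_Q^\perp g}{\|P_Q^\perp g\|},\qquad\tau_g:=\frac{\|P_Q^\perp g\|}{\sqrt{w_j}}\ge1,\qquad\mu_j:=\frac{\mu}{\lambda_{j+1}} .$$
*For distinct atoms $g,h\notin Q$ we have*
$$\tau_g\tau_h\big(1+|\langle\hat g,\hat h\rangle|\big)\le1+\mu_j .\tag{9}$$
*In particular, $|\langle\hat g,\hat h\rangle|\le\mu_j$.*

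*Proof.* Lemma 1 gives $\|P_Qg\|^2\le\mu^2a_j$, which is the first claim. By the Cauchy–Schwarz inequality,
$$\|P_Q^\perp g\|\|P_Q^\perp h\|+|\langle P_Q^\perp g,P_Q^\perp h\rangle|\le\|P_Q^\perp g\|\|P_Q^\perp h\|+\|P_Qg\|\|P_Qh\|+\mu\le1+\mu .$$
Divide by $w_j$ and use $(1+\mu)/w_j=\lambda_j/\lambda_{j+1}=1+\mu_j$. □

**Lemma 3.** *Let $Q\subset\mathcal D$ be finite, $g\in\mathcal D\setminus Q$ and $\beta:=|\langle h,g\rangle|$. Suppose that*
$$\|P_Qg\|\le p<1,\qquad\|P_Qh\|\le R,\qquad p\beta\le R,\qquad pR\le\beta .$$
*Then*
$$\|P_{Q+g}h\|^2-\|P_Qh\|^2\ge\frac{(\beta-pR)^2}{1-p^2}.\tag{10}$$
*In particular, if $|Q|=k\ge1$, $\lambda_{2k}>0$ and $\|P_Qh\|^2\le a_k\beta^2$, then the left side of (10) is at least $q_k\beta^2$.*

*Proof.* Let $t:=\|P_Qg\|$. By (8), the square root of the left side is at least $(\beta-tR)/\sqrt{1-t^2}$. The derivative of this function of $t$ is $(t\beta-R)(1-t^2)^{-3/2}$, which is nonpositive on $[0,p]$. This proves (10). For the last claim take $p=\mu\sqrt{a_k}$ and $R=\beta\sqrt{a_k}$. □

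## 3. Notations

Fix $f$. We may assume that $\mathcal D$ is infinite, since adjoining an orthonormal sequence orthogonal to $H$ preserves the numbers $\sigma_n(f)$ and the given realization. We may also assume that the $g_n$ are distinct. This is automatic until the residual vanishes, and after that the choices do not matter.

For finite $Q\subset\mathcal D$ set
$$F(Q):=\|P_Qf\|^2,\qquad\Gamma(g\mid Q):=F(Q+g)-F(Q).$$
Set also
$$F_n^*:=\sup_{|Q|=n}F(Q),\qquad G_n:=\{g_1,\dots,g_n\}.$$
Then $\Delta_n=F_n^*-F_{n-1}^*$ and $\gamma_n=\Gamma(g_n\mid G_{n-1})$. By (8) and Lemma 2,
$$w_{n-1}\,\Gamma(g\mid G_{n-1})\le d_n^2\le\gamma_n\qquad\text{for }g\in\mathcal D,\text{ if }\lambda_n>0.\tag{11}$$

Let $|Q|=j$ and $\lambda_{j+2}>0$, so that $\mu_j<1$. To *factor out* $Q$ means to pass to the element $P_Q^\perp f$ and the $\mu_j$-coherent dictionary $\{\hat g:g\in\mathcal D\setminus Q\}$ of Lemma 2. This replaces $F(A)$ by $F(Q\cup A)-F(Q)$. The constants change as follows:
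$$\lambda_k\to\frac{\lambda_{j+k}}{\lambda_{j+1}},\qquad a_k\to\frac{k\lambda_{j+1}}{\lambda_{j+k}},\qquad q_k\to\Big(\frac{\lambda_{j+2k}}{\lambda_j}\Big)^2\frac{\Lambda_{j+1}}{\Lambda_{j+k+1}},\qquad K_{k,k}\to K_{k,j+k}.\tag{12}$$

## 4. Main lemmas

The first lemma shows that a greedy step limits the next gain, and that the chosen atom remains useful when other atoms are inserted before it.

**Lemma 4.** *Let $|Q|=j$ and $X\subset\mathcal D\setminus Q$. Suppose that $g\in X$ maximizes over $X$ either $|\langle P_Q^\perp f,\cdot\rangle|$ or $\Gamma(\cdot\mid Q)$.*

*(a) If $h\in X-g$ and $\lambda_{j+2}>0$, then*
$$\Lambda_{j+2}\,\Gamma(h\mid Q+g)\le\Lambda_{j+1}\,\Gamma(g\mid Q).$$

*(b) If $A\subset X-g$, $|A|=l$, and both $\lambda_{j+1}$ and $\lambda_{j+2l}$ are positive, then*
$$\Lambda_{j+l+1}\,\Gamma(g\mid Q\cup A)\ge\Big(\frac{\lambda_{j+2l}}{\lambda_j}\Big)^2\Lambda_{j+1}\,\Gamma(g\mid Q).$$

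*Proof.* Part (b) is trivial for $l=0$, so we may assume $l\ge1$. Thus $\lambda_{j+2}>0$ in both parts. Factor out $Q$, and put $\nu:=\mu_j$ and $\beta:=|\langle f,\hat g\rangle|$, so that $\beta^2=\Gamma(g\mid Q)$.

Let $\tau:=\tau_g$ for the first selection rule and $\tau:=1$ for the second. Define $\theta$ by $\tau(1+\theta)=1+\nu$. The selection rule and (9) give $0\le\theta\le\nu$ and
$$|\langle f,\hat h\rangle|\le\tau\beta,\qquad|\langle\hat g,\hat h\rangle|\le\theta\qquad(h\in X-g).\tag{13}$$

(a) Since $\tau+\theta\le1+\nu$, (8) and (13) give
$$\Gamma(h\mid Q+g)\le\frac{(\tau+\theta)^2}{1-\theta^2}\beta^2\le\frac{1+\nu}{1-\nu}\beta^2=\frac{\Lambda_{j+1}}{\Lambda_{j+2}}\beta^2 .$$

(b) Put $a:=l/(1-(l-1)\nu)$. Then $a\ge1$ and $1-\nu a=\lambda_{j+2l}/\lambda_{j+l}>0$. Also $\tau\theta=\nu-(\tau-1)\le\nu$. By (13) and Lemma 1, we can apply Lemma 3 with $p=\theta\sqrt a$ and $R=\tau\beta\sqrt a$. This gives
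$$\Gamma(g\mid Q\cup A)\ge\frac{(1-\tau\theta a)^2}{1-\theta^2a}\beta^2 .$$
We have $\nu-\theta\le(1+\nu)(\tau-1)$ and $(1+\nu)(1-\nu a)\le1-\nu^2a$. Therefore
$$\frac{1-\theta^2a}{1-\nu^2a}\le1+\frac{2\nu(1+\nu)a(\tau-1)}{1-\nu^2a}\le1+\frac{2a(\tau-1)}{1-\nu a}\le\Big(\frac{1-\tau\theta a}{1-\nu a}\Big)^2 .$$
Hence $\Gamma(g\mid Q\cup A)\ge\beta^2(1-\nu a)^2/(1-\nu^2a)$. The factor on the right is $q_l$ for the projected dictionary, and (12) finishes the proof. □

Applied to OMP, part (a) shows that
$$\Lambda_1\gamma_1\ge\Lambda_2\gamma_2\ge\dots\ge\Lambda_n\gamma_n\qquad\text{if }\lambda_n>0.\tag{14}$$

Next we prove an exchange property.

**Lemma 5.** *Let $S,T\subset\mathcal D$ be disjoint, with $|T|=k\ge2$, $|S|=k-1$ and $\lambda_{2k-1}>0$. Suppose that $\delta>0$ and*
$$F(T)-F(S)\ge\delta,\qquad F(T)-F(T-h)\ge\delta\quad\text{for all }h\in T .$$
*Then $\delta\le K_{k,k}\,\Gamma(g\mid S)$ for some $g\in T$.*

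*Proof.* Put $a:=a_{k-1}$ and $b:=a_k$. Rescale $f$ so that $\delta=b-a=\lambda_0/\Lambda_k$. Choose $g\in T$ for which $\beta:=|\langle f,g\rangle|$ is largest. Lemma 1 gives $\beta\ge1$ and
$$F(S)\le R^2:=b\beta^2-\delta,\qquad a\beta^2\le R^2\le b\beta^2 .$$
It also gives $\|P_Sg\|\le p:=\mu\sqrt a$. Since
$$1-p^2b=\frac{\lambda_0\lambda_{2k-1}}{\Lambda_k}>0,$$
the hypotheses of Lemma 3 hold. Thus $w_{k-1}\Gamma(g\mid S)\ge(\beta-pR)^2$.

Suppose first that $\lambda_{2k}\ge0$, that is, $\mu b\le1$. The identity
$$\big(a+b(\beta-1)\big)^2-aR^2=b(b-a)(\beta-1)^2$$
shows that $\sqrt a\,R\le a+b(\beta-1)$. Hence
$$\beta-pR\ge1-\mu a+(\beta-1)(1-\mu b)\ge1-\mu a .$$
It follows that $\Gamma(g\mid S)\ge q_{k-1}=(\lambda_{2k-2}/\lambda_0)^2\delta$.

If $\lambda_{2k}<0$, we use instead the identity
$$b(\beta-pR)^2=(1-p^2b)\,\delta+(R-pb\beta)^2 .$$
It gives
$$\Gamma(g\mid S)\ge\frac{(1-p^2b)\,\delta}{b\,w_{k-1}}=\frac{\lambda_{2k-1}}{k\lambda_k}\,\delta .\qquad\square$$

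**Lemma 6.** *Let $1\le m\le n$ and $\lambda_{n+m-1}>0$. For every set $S$ of $m-1$ atoms,*
$$\Lambda_n\Delta_n\le K_{m,n}\,\Lambda_m\sup_{g\in\mathcal D}\Gamma(g\mid S).$$

*Proof.* We first check that $K_{k,n}\le K_{m,n}$ for $1\le k<m$. For these $k$ the first formula for $K_{k,n}$ applies, and that formula is nondecreasing in $k$. So only the case $\lambda_{n+m}<0$ needs attention. There $0<\lambda_{n+m-1}<\mu$ and $\lambda_{n+m-3}>2\mu$, whence
$$K_{m-1,n}=\Big(1+\frac{(2m-4)\mu}{\lambda_{n+m-3}}\Big)^2\le(m-1)^2\le m\Big(1+\frac{(m-1)\mu}{\lambda_{n+m-1}}\Big)=K_{m,n}.$$

We may assume $\Delta_n>0$. Let $0<\delta<\Delta_n$, and take a set $T$ of $n$ atoms with $F(T)\ge F^*_{n-1}+\delta$. Starting from $S$, add new atoms $h_m,\dots,h_n$ from $T$ one at a time, each time choosing one with the largest gain $\Gamma$. Let $S':=S\cup\{h_m,\dots,h_{n-1}\}$. By Lemma 4(a),
$$\Lambda_n\Gamma(h_n\mid S')\le\Lambda_m\Gamma(h_m\mid S).\tag{15}$$

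Put $k:=|T\setminus S'|$. Then $1\le k\le m$, $|S'\setminus T|=k-1$ and $|S'\cap T|=n-k$. We claim that
$$\delta\le K_{k,n}\,\Gamma(h_n\mid S').$$
If $k=1$, this holds because $T=S'+h_n$ and $K_{1,n}=1$. If $k\ge2$, factor out $S'\cap T$ and apply Lemma 5 to $S'\setminus T$ and $T\setminus S'$. Its hypotheses hold because $S'$ and all the sets $T-h$ have $n-1$ elements. The claim then follows from (12) and the choice of $h_n$.

Combine the claim with (15) and $K_{k,n}\le K_{m,n}$, and let $\delta\to\Delta_n$. □

## 5. Proof of Theorems 3–5

### 5.1. The inequalities

*Proof of (3).* Apply Lemma 6 with $n=m$ and $S=G_{m-1}$. By (11), $\Delta_m\le K_{m,m}\gamma_m/w_{m-1}$, which is (3). □

*Proof of (6).* The supremum in Lemma 6 is at most $F_m^*-F(S)$. Let $F(S)\to F^*_{m-1}$. □

*Proof of (2).* It suffices to show that every set $S$ of $m-1$ atoms satisfies
$$F_m^*-F(S)\ge(\lambda_{2m-2}/\lambda_2)^2\gamma_m .\tag{16}$$
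Let $j\ge0$ be the largest index with $G_j\subset S$. Lemma 4(b), with $Q=G_j$ and $A=S\setminus G_j$, gives
$$F_m^*-F(S)\ge\Gamma(g_{j+1}\mid S)\ge\Big(\frac{\lambda_{2m-2-j}}{\lambda_j}\Big)^2\frac{\Lambda_{j+1}}{\Lambda_m}\gamma_{j+1}.\tag{17}$$
If $j\ge1$, then
$$\frac{\lambda_{2m-2-j}}{\lambda_j}\ge\frac{\lambda_{2m-3}}{\lambda_1}\ge\frac{\lambda_{2m-2}}{\lambda_2},$$
and (16) follows from (14).

Let $j=0$. We may normalize $\gamma_1=1$, so that $F(S)\le a_{m-1}$ by Lemma 1. Write $\gamma_m=t(a_m-a_{m-1})$. By (14) and (7), $\gamma_i\ge t(a_i-a_{i-1})$ for $2\le i\le m$. Hence $F(G_m)\ge1+t(a_m-1)$. Together with (17) this gives
$$F_m^*-F(S)\ge\max\big\{q_{m-1},\ t(a_m-1)-(a_{m-1}-1)\big\}.\tag{18}$$
The two terms coincide at $t_0:=(\lambda_2/\lambda_0)^2$:
$$t_0(a_m-1)-(a_{m-1}-1)=q_{m-1}.\tag{19}$$
Indeed, $a_k-1=(k-1)\lambda_0/\lambda_k$, so (19) reduces to the polynomial identity
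$$(m-1)\lambda_2^2\lambda_{m-1}-(m-2)\lambda_0^2\lambda_m=\lambda_{2m-2}^2 .$$
If $t\le t_0$, the first term in (18) is at least $q_{m-1}t/t_0$. If $t\ge t_0$, so is the second, by (19) and $a_{m-1}\ge1$. Finally, $q_{m-1}t/t_0=(\lambda_{2m-2}/\lambda_2)^2\gamma_m$ by (7). □

To deduce (4), put $u:=1-2m\mu$. Then $\lambda_{2m-2}=u+3\mu$ and $\lambda_2\le1$, while both $\lambda_0$ and $\lambda_{m-1}/\lambda_m$ are at most $(u+\mu)/u$.

*Proof that (5) implies optimality.* Suppose that some set $T\ne G_m$ of $m$ atoms has $F(T)\ge F(G_m)$. We show that (5) fails. This proves both optimality and uniqueness.

Put $C:=T\cap G_m$, $j:=|C|$ and $k:=m-j\ge1$. List $G_m\setminus C$ as $g_{n_1},\dots,g_{n_k}$ with $n_1<\dots<n_k$, and let
$$C_i:=C\cup\{g_{n_1},\dots,g_{n_{i-1}}\}.$$
The set $C_i$ consists of $G_{n_i-1}$ and $l=j+i-n_i$ further atoms. Since $n_i\ge i$,
$$\frac{\lambda_{n_i-1+2l}}{\lambda_{n_i-1}}\ge\frac{\lambda_{2j+i-1}}{\lambda_{i-1}}\ge\frac{\lambda_{2j+k}}{\lambda_k}=:\rho>0 .$$
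Lemma 4(b) and (14) give $\Lambda_{j+i}\Gamma(g_{n_i}\mid C_i)\ge\rho^2\Lambda_m\gamma_m$. By (7), $\sum_{i=1}^k\Lambda_{j+i}^{-1}=k/(\lambda_j\lambda_m)$. Therefore
$$F(G_m)-F(C)\ge\frac{k}{\lambda_j\lambda_m}\,\rho^2\Lambda_m\gamma_m .\tag{20}$$

Now factor out $C$, and choose $g\in T\setminus C$ for which $\beta:=|\langle f,\hat g\rangle|$ is largest. By Lemma 1 and (12),
$$F(G_m)-F(C)\le F(T)-F(C)\le\frac{k\lambda_{j+1}}{\lambda_m}\beta^2 .\tag{21}$$
Comparing (20) and (21) gives $\Lambda_{j+1}\beta^2\ge\rho^2\Lambda_m\gamma_m$. Moreover, (21) is the hypothesis of the last claim of Lemma 3 for the projected set $G_m\setminus C$. Hence
$$\Lambda_{m+1}\Gamma(g\mid G_m)\ge\Big(\frac{\lambda_{j+2k}}{\lambda_j}\Big)^2\Lambda_{j+1}\beta^2\ge\Big(\frac{\lambda_{j+2k}\lambda_{2j+k}}{\lambda_j\lambda_k}\Big)^2\Lambda_m\gamma_m\ge\Big(\frac{\lambda_{2m}}{\lambda_0}\Big)^2\Lambda_m\gamma_m .$$
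The last step uses the identity
$$\lambda_0\lambda_{j+2k}\lambda_{2j+k}-\lambda_j\lambda_k\lambda_{2m}=2jkm\mu^3 .$$
By (11) and (7),
$$\gamma_{m+1}\ge w_m\Gamma(g\mid G_m)\ge\frac{\lambda_{m-1}\lambda_{2m}^2}{\lambda_0\lambda_m}\gamma_m .\qquad\square$$

### 5.2. Sharpness

We use equiangular systems, which also give the known worst cases for exact recovery (see [15, Section VII] and the references there).

A *two-block dictionary* $S\cup T$ has inner products $-\mu$ between distinct atoms of the same block and $+\mu$ between the blocks. Its Gram matrix is $\lambda_0I-\mu\epsilon\epsilon^{\mathsf T}$, where $\epsilon=-1$ on $S$ and $\epsilon=1$ on $T$. This matrix is positive definite when $\lambda_{|S|+|T|}>0$. In that case the dictionary exists, and the numbers $b_\phi:=\langle f,\phi\rangle$ can be prescribed freely.

For $|Q|=k$ put $\Sigma_Q:=\sum_{\phi\in Q}\epsilon_\phi b_\phi$. Inverting the Gram matrix of $Q$ gives
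$$F(Q)=\frac1{\lambda_0}\Big(\sum_{\phi\in Q}b_\phi^2+\frac{\mu}{\lambda_k}\Sigma_Q^2\Big),\qquad\langle P_Q^\perp f,g\rangle=b_g+\frac{\mu\epsilon_g}{\lambda_k}\Sigma_Q,\qquad\|P_Q^\perp g\|^2=w_k,\tag{22}$$
where $g$ is any atom outside $Q$.

**Equality in (6) and (3).** Let $m\le n$ and $\lambda_{n+m-1}>0$. Take $|S|=s:=m-1$ and $|T|=n$. Put
$$z:=\min\{\lambda_{n-m},2\lambda_n\},\qquad x:=\frac{2\lambda_0}{z}-1\ge1,$$
and prescribe $b=x$ on $S$ and $b=1$ on $T$. Note that
$$2\lambda_n-\lambda_{n-m}=\lambda_{n+m},\qquad 2\lambda_n-\lambda_{n-m+1}=\lambda_{n+m-1}>0 .$$
So the two values of $z$ correspond to the two cases in the definition of $K_{m,n}$, and $\lambda_{n-m+1}\le z\le\lambda_{n-m}$.

Fix $|Q|=k$ with $s\le k\le n$. By (22), $F(Q)$ is a convex function of $|Q\cap S|$. It is therefore largest at one of the two extremes:
$$F(Q)=a_k\quad(Q\subset T),\qquad F(Q)=a_k+\frac{4s\lambda_0(\lambda_{k-s}-z)}{z^2\lambda_k}\quad(Q\supset S).$$
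Thus the sets containing $S$ are optimal for $s\le k\le n-1$, while $T$ is optimal for $k=n$. For $g\in T$, (22) also gives
$$r:=\langle P_S^\perp f,g\rangle=1-\mu a_sx=\frac{\lambda_0(z-2s\mu)}{z\lambda_s}\in(0,1],\qquad\Gamma(g\mid S)=\frac{r^2}{w_s}.$$
Consequently
$$\frac{\Lambda_n\Delta_n}{\Lambda_m\Gamma(g\mid S)}=\frac{z^2-4s\lambda_n(\lambda_{n-m}-z)}{(z-2s\mu)^2}=K_{m,n}.\tag{23}$$
For $z=\lambda_{n-m}$ the last equality is immediate. For $z=2\lambda_n$ it follows from $\lambda_n+s\lambda_{n+m}=m\lambda_{n+m-1}$.

If $n>m$, then $\Delta_m=\Gamma(g\mid S)$, and (23) is equality in (6).

If $n=m$, adjoin an atom $e$ orthogonal to the others and replace $f$ by $f+re$. By (22), OMP may choose all of $S$ and then $e$. This gives $\gamma_m=r^2=w_{m-1}\Gamma(g\mid S)$. By Lemma 1 we still have $F^*_{m-1}=a_sx^2=F(S)$, and $F_m^*$ has not decreased. Hence (23) gives equality in (3).

**Equality in (2).** Let $s:=m-1$, $\lambda_{2m-2}>0$ and $\eta:=\min\{\mu,\lambda_m/s\}$. Take vectors $u_1,\dots,u_s,v_1,\dots,v_s$ of squared norm $1-\mu^2$ such that
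$$\langle u_i,u_k\rangle=\langle v_i,v_k\rangle=-\lambda_0\mu\quad(i\ne k),\qquad\langle u_i,v_k\rangle=\lambda_0\eta\quad\text{for all }i,k.$$
They exist because each eigenvalue of this Gram matrix is one of the nonnegative numbers $\lambda_0$ and $\lambda_0(\lambda_m\pm s\eta)$. Let $e$ be a unit vector orthogonal to all of them. The vectors
$$e,\qquad\phi_i:=u_i+\mu e,\qquad\psi_i:=v_i-\mu e$$
form a μ-coherent dictionary in their span.

Put $f:=e+c\sum_i(u_i+v_i)$, with $c$ chosen so that $\langle f,u_i\rangle=\langle f,v_i\rangle=\lambda_2$. Then
$$\langle f,e\rangle=\langle f,\phi_i\rangle=1,\qquad\langle f,\psi_i\rangle=1-2\mu .$$
The projection of $f$ onto the span of $e,\psi_1,\dots,\psi_i$ is $e+c_i(v_1+\dots+v_i)$, where $c_i=\lambda_2/(\lambda_0\lambda_{i+1})$. The residual has inner product $\lambda_2+ic_i\lambda_0\mu$ with each remaining $\psi_k$, and $\lambda_2-ic_i\lambda_0\eta$ with each $\phi_k$. So $e,\psi_1,\dots,\psi_s$ is a realization of OMP, and
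$$F(G_k)=1+t_0(a_k-1)\quad(1\le k\le m),\qquad\gamma_m=t_0(a_m-a_{m-1}).$$
By (19), $F(G_m)=a_s+q_s$. The set $S:=\{\phi_1,\dots,\phi_s\}$ has $F(S)=a_s$.

It remains to prove that $F_m^*=F(G_m)$. Indeed, this gives $\Delta_m\le q_s=(\lambda_{2m-2}/\lambda_2)^2\gamma_m$, and hence equality in (2).

If $\lambda_{2m-1}\le0$, then $\eta=\lambda_m/s$, so that $\sum u_i=\sum v_i$. Thus $f$ lies in the span of $G_m$, and we are done.

If $\lambda_{2m-1}>0$, then $\eta=\mu<1/2$, and we have a two-block dictionary with blocks $S$ and $T=G_m$. Let $|Q|=m$ and $i:=|Q\cap S|$. In each of the cases $e\in Q$ and $e\notin Q$, formula (22) expresses $F(Q)$ as a convex function of $i\in[0,s]$.

- If $e\in Q$, the endpoint values are $F(T)$ and $F(S+e)$. Both equal $a_s+q_s$.
- If $e\notin Q$, the formal value at $i=0$ is $(1-2\mu)^2a_m\le F(T)$. The value at $i=s$ is $a_s+(1-\mu a_s-2\mu)^2/w_s$. This is at most $a_s+q_s$, because $1-\mu a_s=\lambda_{2m-2}/\lambda_{m-1}\ge\mu$.

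Thus $F_m^*=F(G_m)$.

**The ranges in Theorems 3 and 5.** The class of μ-coherent dictionaries grows with $\mu$. For $m\ge3$ the exact constant in (2) tends to 0 as $\mu\uparrow1/(2m-3)$, and for $m=2$ its range contains every $\mu<1$. The exact constants in (3) and (6) tend to infinity as $\mu\uparrow1/(2m-2)$ and $\mu\uparrow1/(n+m-2)$, respectively. Hence none of the ranges can be enlarged.

**The constant in (5).** Let $m\ge2$, $\mu>0$ and $\lambda_{2m}>0$. Take a two-block dictionary with $|S|=|T|=m$. Prescribe $b=1-\varepsilon$ on one atom of $S$ and $b=1$ on all other atoms.

For small $\varepsilon>0$, (22) shows that OMP may choose $G_m=S$, with the exceptional atom last. It also gives
$$d_1,\dots,d_m\ge1>d_{m+1},\qquad F(S)<a_m=F(T).$$
Adjoin an orthogonal atom $e$ and replace $f$ by $f+d_{m+1}e$. OMP may then make the same first $m$ choices and take $g_{m+1}=e$. We have $\|f_m\|>\sigma_m(f)$, while as $\varepsilon\to0$,
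$$\frac{\gamma_{m+1}}{\gamma_m}\longrightarrow\frac{(1-\mu a_m)^2}{a_m-a_{m-1}}=\frac{\lambda_{m-1}\lambda_{2m}^2}{\lambda_0\lambda_m}.$$
Theorems 3, 4 and 5 are proved. □
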